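# Eliciting Fine-Tuned Task Mixtures via Prompting: An Exact Criterion and Optimal Prompt Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Two ideas are used to explain why prompting can replace supervised fine-tuning (SFT): in-context learning is Bayesian inference over latent tasks, and SFT reweights those tasks. We take both literally and determine when a prompt built from the fine-tuning examples can reproduce the fine-tuned model, and how long it must be. The results cover almost every finite mixture from a nondegenerate analytic family, such as logistic classifiers.

Suppose the dataset has $n$ distinct examples. Call a set of tasks *tied* if some weighting of the examples gives all of them the highest log-likelihood. Let $v$ be the smallest size of a tied set that can be mixed to reproduce the fine-tuned predictions. If there is no such set, the error of all prompts is bounded away from zero. Otherwise, the shortest prompt with total variation error $\varepsilon$ has length $\Theta(\log(1/\varepsilon))$ when $v=1$, and $\varepsilon^{-(v-1)/(n-v+1)+o(1)}$ when $v\ge2$.

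For binary labels, a prompt chosen for each query always succeeds, with length at most $\varepsilon^{-1/(n-1)+o(1)}$. For $V$ labels, its worst-case irreducible error is exactly $1-1/\min(n,V-1)$. For one prompt shared by all queries, it is exactly $1-1/n$.

## 1 Introduction

A language model can be adapted to a dataset by training on it or by placing its examples in the prompt [2]. Sharma [1] argues that the second method can reproduce the first. The argument treats in-context learning (ICL) as Bayesian inference [3] and SFT as a way of accessing capabilities already present in the base model. It proposes concatenating the dataset, with an error of order $N^{-1/2}$ for $N$ examples. Its bounds for smaller or retrieved prompts contain an additive ICL error $\eta$, which is assumed to be small.

This leaves a basic question open. **If the base model is exactly Bayesian and SFT only reweights its latent tasks, when can some prompt made of fine-tuning examples reproduce the fine-tuned model, and how long is the shortest one?**

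A small example shows the difficulty. Suppose three tasks assign likelihoods
$$(0.9,\,0.1),\qquad(0.1,\,0.9),\qquad(0.4,\,0.4)$$
to two training examples. SFT mixes the first two tasks equally and discards the third, because their arithmetic mean $0.5$ exceeds $0.4$. Conditioning multiplies likelihoods, and their geometric mean is only $0.3$. Every nonempty prompt therefore favors the discarded task over at least one retained task.

We show that, generically, competition of this kind is the only obstruction. When it is absent, the remaining difficulty is that examples occur an integer number of times. The optimal prompt length is then determined by Diophantine approximation.

We contribute the following:

1. A necessary and sufficient condition for elicitation, with matching upper and lower exponents for prompt length, on any set of queries (Theorem 1).
2. Minimal dataset sizes for text generation, and conditions for success and failure with linear classifiers (Section 5.4).
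3. A proof that query-dependent retrieval always succeeds for binary labels, with an exponent independent of the input dimension and the number of tasks (Theorem 2 and Corollary 2).
4. The exact worst-case value of $\eta$ for shared and retrieved prompts (Theorem 3).

## 2 Related Work

### 2.1 Prompting Bayesian Predictors

The closest work is that of Genewein et al. [5]. They explain how a Bayesian predictor can be prompted toward a single pretraining task. They also observe that mixtures may be unreachable, for instance when posteriors are log-concave. Wenliang et al. [6] compute optimal prompts for binary predictors by exhaustive search and find irregular optimal lengths even for two coins. Baker et al. [7] optimize prompts through the latent posterior, and Zhu [8] studies teaching sets for Bayesian learners. Xiong et al. [9] show that transformers can perform several tasks in superposition. To our knowledge, neither a characterization of the reachable mixtures nor their optimal prompt lengths was known.

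### 2.2 Fine-Tuning and Mixture Weights

Kotha et al. [4] give evidence that fine-tuning shifts a model's implicit task inference. The convex geometry of maximum likelihood mixture weights is due to Lindsay [10]. It is classical that a misspecified posterior concentrates on the best individual models [11], and hence need not learn the best combination of them [12]. Those results concern sampled data. Here the data are chosen to control the posterior.

### 2.3 Geometry and Diophantine Approximation

Our tied sets form the nerve of a Voronoi diagram for log loss, closely related to Bregman diagrams [13]. The upper bound uses an extremality theorem of Aka, Breuillard, Rosenzweig and de Saxcé [15, 16], which extends work of Kleinbock and Margulis [14]. We combine it with the classical transference argument based on Minkowski's second theorem [17].

## 3 Preliminaries

Let $\mathcal X$ be the input set and $\mathcal Y$ a set of $V\ge2$ outputs. An output may be a label, a token, or a sequence of fixed length. The dataset $D$ has $n\ge2$ distinct examples $(x_i,y_i)$, with relative frequencies $f_i>0$. Write $\Delta_K$ for the probability simplex on $[K]$, and $\Delta_T$ for its face supported on $T\subseteq[K]$.

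**Definition 1 (Base Model).** Fix a family of positive conditional distributions $p_\theta(y\mid x)$, $\theta\in\Theta$. A base model consists of $K\ge2$ tasks $p_k=p_{\theta_k}$ and a positive prior $\pi\in\Delta_K$. For $\rho\in\Delta_K$, put $P_\rho=\sum_k\rho_kp_k$. The log-likelihood vectors are
$$\ell(\theta)=\big(\log p_\theta(y_i\mid x_i)\big)_{i=1}^n,\qquad L_k=\ell(\theta_k).$$

**Definition 2 (Prompt).** A prompt is a vector $u\in\mathbb Z_{\ge0}^n$, where $u_i$ counts the occurrences of example $i$. Its length is $|u|=\sum_i u_i$. The prompted model is $P_{\pi^u}$, where
$$\pi^u_k=\frac{\pi_ke^{\langle u,L_k\rangle}}{\sum_j\pi_je^{\langle u,L_j\rangle}}.$$
This is Bayes' rule when inputs carry no information about the task and outputs are conditionally independent.

**Definition 3 (Supervised Fine-Tuning).** The fine-tuned model is $P_w$, where $w\in\Delta_K$ minimizes $-\sum_i f_i\log P_w(y_i\mid x_i)$. Some minimizer has at most $n$ nonzero entries [10], and we fix one without reference to $\pi$. Its support $S$ is the set of *retained* tasks, and $s=|S|$.

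**Definition 4 (Elicitation Error).** For a nonempty query set $\mathcal C\subseteq\mathcal X$, define
$$\|g\|_{\mathcal C}=\sup_{x\in\mathcal C}\tfrac12\sum_y|g(y\mid x)|,\qquad \operatorname{err}(\rho)=\|P_\rho-P_w\|_{\mathcal C}.$$
The irreducible error and the shortest prompt length are
$$\eta(\mathcal C)=\inf_u\operatorname{err}(\pi^u),\qquad N_{\mathcal C}(\varepsilon)=\inf\{|u|:\operatorname{err}(\pi^u)\le\varepsilon\}.$$
The choice $\mathcal C=\mathcal X$ describes one shared prompt. The choice $\mathcal C=\{x\}$ describes retrieval for the query $x$.

**Definition 5 (Tied and Matching Sets).** A nonempty set $T\subseteq[K]$ is *tied* if there is $q\in\Delta_n$ with
$$T\subseteq\operatorname*{arg\,max}_{k\in[K]}\langle q,L_k\rangle.$$
It is *matching* if $\operatorname{err}(\rho)=0$ for some $\rho\in\Delta_T$. Let $v=v(\mathcal C)$ be the smallest size of a tied matching set, with $v=\infty$ if there is none.

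Nonempty subsets of tied sets are tied. Testing whether a given set is tied is a linear feasibility problem that does not involve the prior.

**Assumption 1 (Analytic Tasks).** The set $\Theta$ is a connected open subset of a Euclidean space, and $\ell$ is real analytic.

**Assumption 2 (Nonredundant Examples).** The set $\ell(\Theta)$ lies in no affine hyperplane of $\mathbb R^n$.

Appendix A verifies these assumptions for unrestricted conditional distributions, sufficiently expressive analytic networks, and logistic classifiers. The dimension of $\Theta$ may be much smaller than $n$. Throughout, "almost every" refers to Lebesgue measure, and asymptotic statements hold as $\varepsilon\to0$ with the model and dataset fixed.

## 4 Main Theorem

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For almost every $(\theta_1,\dots,\theta_K)$, every query set $\mathcal C$ on which the tasks are not all equal, and almost every prior $\pi$, exactly one of the following occurs:*

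1. *$v=\infty$, and $\eta(\mathcal C)>0$.*
2. *$v=1$, and $N_{\mathcal C}(\varepsilon)=\Theta(\log(1/\varepsilon))$.*
3. *$2\le v\le n$, and*
$$N_{\mathcal C}(\varepsilon)=\varepsilon^{-\frac{v-1}{n-v+1}+o(1)}.$$

*The exceptional set of priors may depend on the tasks and on $\mathcal C$. The upper bounds hold for every prior, uniformly over query sets with the given value of $v$.*

The exponent comes from a count. About $Q^{n-v+1}$ prompts of length at most $Q$ keep $v$ tied tasks at comparable posterior weights. These prompts must approximate $v-1$ log-odds, each to accuracy $\varepsilon$.

## 5 Proof of Theorem 1 and Its Consequences

The proof has three parts: (1) establishing the geometric and arithmetic properties of generic tasks, (2) constructing a prompt for any mixture on a tied set, and (3) showing that shorter prompts succeed only on a null set of priors. We then apply the theorem to minimal datasets and retrieval.

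For $T\subseteq[K]$ with a reference element $k_0\in T$, let $A_T$ be the matrix with rows $L_k-L_{k_0}$, $k\in T\setminus\{k_0\}$. Put $G=\max_{j,k}\|L_j-L_k\|_1$.

### 5.1 Properties of Generic Tasks

We use the following result, stated as Theorem 3.1 of the arXiv version of [15] and proved in [16].

**Extremality theorem.** *Let $1\le r<n$, and let $A:U\to\mathbb R^{r\times n}$ be real analytic on a connected open set. Suppose that for every nonzero subspace $W\subseteq\mathbb R^n$, some $\xi\in U$ satisfies $\dim A(\xi)W\ge\frac rn\dim W$. Then, for almost every $\xi$ and every $\beta>(n-r)/r$, only finitely many nonzero $z\in\mathbb Z^n$ satisfy $\|A(\xi)z\|_\infty<\|z\|_\infty^{-\beta}$.*

**Lemma 1.** *For almost every choice of tasks, the following hold for every $T$ with $r=|T|-1\ge1$ and every reference element.*

1. *Any $j$ columns of $A_T$ have rank $\min(j,r)$.*
2. *If $r<n$ and $\beta>(n-r)/r$, there is $c>0$ such that $\|A_Tz\|_\infty\ge c\|z\|_\infty^{-\beta}$ for all nonzero $z\in\mathbb Z^n$.*

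*Proof.* Fix $T$, and regard $A_T$ as an analytic function on $\Theta^{r+1}$. By Assumption 2, for any $\theta_0$ the vectors $\ell(\theta)-\ell(\theta_0)$ span $\mathbb R^n$. As linear functionals on a $j$-dimensional subspace $W$, they therefore span its dual. Hence some choice of tasks gives
$$\dim A_TW=\min(j,r).$$

For a coordinate subspace $W$, this shows that a minor of order $\min(j,r)$ is a nonzero analytic function. Its zero set is null, which proves the first claim.

If $r<n$, then $\min(j,r)\ge jr/n$, so the extremality theorem applies. No nonzero integer vector can lie in $\ker A_T$, since its multiples would give infinitely many exceptions. Decreasing $c$ absorbs the finitely many exceptions. There are only finitely many choices of $T$ and $k_0$. ∎

We call tasks satisfying Lemma 1 *generic*, and assume genericity in Sections 5.1–5.3.

**Lemma 2.** *Every tied set $T$ has $|T|\le n$. Moreover, there is $q\in\Delta_n$ with all entries positive whose set of maximizing tasks is exactly $T$.*

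*Proof.* Let $q'$ witness that $T$ is tied. Let $J$ be its support and $T'\supseteq T$ its full set of maximizers. If $|T'|=1$, a small perturbation of $q'$ suffices.

Otherwise, choose $k_0\in T$. Since $A_{T'}q'=0$, the columns of $A_{T'}$ indexed by $J$ are dependent. By Lemma 1, their rank is $|T'|-1<|J|\le n$. In particular, $|T|\le n$.

These columns have full row rank. We can therefore choose $h\in\mathbb R^n$ with $h_i=1$ outside $J$ and
$$\langle h,L_k-L_{k_0}\rangle=\begin{cases}0,&k\in T,\\-1,&k\in T'\setminus T.\end{cases}$$
For small $\tau>0$, the normalization of $q'+\tau h$ has the required properties. ∎

### 5.2 Construction of the Prompt

**Lemma 3.** *Let $A=A_T$, where $1\le r=|T|-1<n$. Put $\beta_0=(n-r)/r$, and fix $0<\kappa<\beta_0$. For all sufficiently large $Q$, every translate of*
$$B=\{z\in\mathbb R^n:\|z\|_\infty\le Q,\ \|Az\|_\infty\le\delta\},\qquad\delta=Q^{-\beta_0+\kappa},$$
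*contains an integer point.*

*Proof.* Constants in this proof do not depend on $Q$. The first $r$ columns of $A$ are independent, so $(Az,z_{r+1},\dots,z_n)$ is a linear coordinate system. For large $Q$, the body $B$ contains the box $[-\delta,\delta]^r\times[-cQ,cQ]^{n-r}$ in these coordinates. Thus
$$\operatorname{vol}(B)\ge c'\delta^rQ^{n-r}=c'Q^{r\kappa}.$$

Let $\lambda_1\le\dots\le\lambda_n$ be the successive minima of $B$ with respect to $\mathbb Z^n$. Take $\beta>\beta_0$. Applying Lemma 1 to a nonzero integer point of $\lambda_1B$ gives $\lambda_1\delta\ge c(\lambda_1Q)^{-\beta}$. Hence
$$\lambda_1\ge c''Q^{-(\beta-\beta_0+\kappa)/(1+\beta)}.$$
Minkowski's second theorem states that $\lambda_1\cdots\lambda_n\operatorname{vol}(B)\le2^n$. Consequently,
$$\lambda_n\le C\,Q^{(n-1)\frac{\beta-\beta_0+\kappa}{1+\beta}-r\kappa}.$$
Since $1+\beta_0=n/r$, this exponent tends to $-r\kappa/n$ as $\beta\downarrow\beta_0$. Fix $\beta$ for which it is negative. Then $\lambda_n\le2/n$ for large $Q$.

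Choose $n$ independent integer vectors in $\lambda_nB$. Expand any point of $\mathbb R^n$ in this basis and round its coefficients to the nearest integers. The result is an integer point, and the displacement lies in $\frac n2\lambda_nB\subseteq B$. ∎

**Proposition 1.** *Fix a prior and a tied set $T$, and let $r=|T|-1$. For every $\rho\in\Delta_T$, there is a prompt with $\|\pi^u-\rho\|_1\le\varepsilon$. Its length is $O(\log(1/\varepsilon))$ if $r=0$, and at most $\varepsilon^{-r/(n-r)+o(1)}$ if $r\ge1$. The bounds are uniform in $\rho$.*

*Proof.* Take $q$ from Lemma 2 and $k_0\in T$. Choose $g>0$ with $\langle q,L_j-L_{k_0}\rangle\le-g$ for all $j\notin T$.

If $r=0$, set $u_i=\lfloor Qq_i\rfloor$. The posterior mass outside $T$ is $O(e^{-gQ})$, which proves the claim.

Suppose $r\ge1$, and use $\kappa$, $\delta$ and $B$ from Lemma 3. Define
$$\rho'_k=(1-\delta)\rho_k+\frac{\delta}{|T|}\quad(k\in T),\qquad b_k=\log\frac{\rho'_k}{\rho'_{k_0}}-\log\frac{\pi_k}{\pi_{k_0}}\quad(k\in T\setminus\{k_0\}).$$
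Then $\|b\|_\infty=O(\log Q)$, uniformly in $\rho$. Since $A_T$ has full row rank, for large $Q$ there is $z$ with $A_Tz=b$ and $\|z\|_\infty\le Q$.

Choose a constant $M$ with $M\min_iq_i\ge2$ and $Mg\ge2G+1$. Lemma 3 gives an integer point
$$u\in MQq+z+B.$$
It satisfies $\|u-MQq\|_\infty\le2Q$. Thus $u\ge0$ and $|u|\le(M+2n)Q$.

Because $A_Tq=0$, we have $\|A_Tu-b\|_\infty\le\delta$. Each ratio $\pi^u_k/\pi^u_{k_0}$ with $k\in T$ is therefore within a factor $e^\delta$ of $\rho'_k/\rho'_{k_0}$. For $j\notin T$,
$$\langle u,L_j-L_{k_0}\rangle\le-MQg+2QG\le-Q.$$
It follows that
$$\|\pi^u-\rho\|_1=O(\delta+e^{-Q})=O(Q^{-\beta_0+\kappa}).$$
Length $O(\varepsilon^{-1/(\beta_0-\kappa)})$ thus suffices, and $\kappa$ can be arbitrarily small. ∎

### 5.3 Optimality of the Construction

Put $\phi_k=p_k-P_w$, restricted to $\mathcal C$, so that
$$\operatorname{err}(\rho)=\Big\|\sum_k\rho_k\phi_k\Big\|_{\mathcal C}.$$
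Under the hypothesis of Theorem 1, some $\phi_k$ is nonzero. Rescaling the prior does not change any posterior. It therefore suffices to consider unnormalized priors in $\Pi_R=[1/R,R]^K$, for each integer $R\ge2$.

Call a matching set *minimal* if no proper subset is matching.

**Lemma 4.** *If $T$ is a minimal matching set, then any $|T|-1$ of the vectors $\phi_k$, $k\in T$, are linearly independent.*

*Proof.* By minimality, $\sum_{k\in T}a_k\phi_k=0$ for some strictly positive coefficients $a_k$. Suppose there is a nonzero relation $\sum_{k\in T}b_k\phi_k=0$ with $b_{k_0}=0$. For a suitable real $\tau$, the vector $a+\tau b$ is nonnegative and has a zero entry. Its $k_0$ entry is positive. Normalizing it gives a smaller matching set, a contradiction. ∎

**Lemma 5.** *There are $c,\varepsilon_0,Q_0>0$ with the following property. If $\pi\in\Pi_R$, $|u|\ge Q_0$ and $\operatorname{err}(\pi^u)\le\varepsilon_0$, then some tied minimal matching set $T$ has $\pi^u_k\ge c$ for every $k\in T$.*

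*Proof.* Otherwise, take a counterexample $(\pi^{(j)},u^{(j)})$ for $c=\varepsilon_0=1/j$ and $Q_0=j$. Pass to a subsequence on which $u^{(j)}/|u^{(j)}|\to q$ and the posteriors converge to $\rho$.

If $\langle q,L_k\rangle<\langle q,L_{k'}\rangle$, the posterior weight of $k$ is at most $R^2e^{\langle u^{(j)},L_k-L_{k'}\rangle}$, which tends to zero. The support of $\rho$ is therefore tied. Since $\operatorname{err}(\rho)=0$, it contains a minimal matching set, which is also tied. The weights on this set have positive limits, contradicting the choice of the sequence. ∎

**Lemma 6.** *Suppose $2\le v<\infty$, $\varepsilon\le\min(\varepsilon_0,1)$ and $Q\ge1$. The set of $\pi\in\Pi_R$ for which some prompt with $Q_0\le|u|\le Q$ has error at most $\varepsilon$ has measure*
$$O\big(Q^{n-v+1}\varepsilon^{v-1}\big).$$

*Proof.* Fix a tied minimal matching set $T$ and $k_0\in T$. Put $r=|T|-1$, so that $v-1\le r<n$. For a prompt $u$, write $E_k=e^{\langle u,L_k\rangle}$. Consider the set of priors in $\Pi_R$ satisfying
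$$\operatorname{err}(\pi^u)\le\varepsilon,\qquad\pi^u_k\ge c\quad\text{for all }k\in T.\tag{1}$$

If this set is nonempty, then
$$c/R^2\le E_k/E_{k_0}\le R^2/c\qquad(k\in T).\tag{2}$$
Hence $\|A_Tu\|_\infty=O(1)$. The first $r$ columns of $A_T$ are independent, so fixing the other $n-r$ entries of $u$ leaves $O(1)$ choices for the first $r$. Only $O(Q^{n-r})$ prompts can therefore satisfy (1) for any prior.

Fix one of them. Under (1), we have $\sum_k\pi_kE_k\le RE_{k_0}/c$, and so
$$\Big\|\sum_k\pi_k\frac{E_k}{E_{k_0}}\phi_k\Big\|_{\mathcal C}\le\frac{R\varepsilon}{c}.\tag{3}$$
Fix all prior coordinates outside $T\setminus\{k_0\}$. By (2) and Lemma 4, any two choices of the remaining $r$ coordinates that satisfy (3) differ by $O(\varepsilon)$, with a constant independent of $u$. Fubini's theorem shows that (1) has measure $O(\varepsilon^r)$.

The contribution of $T$ is thus $O(Q^n(\varepsilon/Q)^r)$, which is $O(Q^n(\varepsilon/Q)^{v-1})$. By Lemma 5, summing over the finitely many sets $T$ covers all successful priors. ∎

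**Proof of Theorem 1.** If $v<\infty$, then $v\le n$ by Lemma 2. Apply Proposition 1 to a mixture $\rho$ with zero error on a smallest tied matching set. Since $\operatorname{err}(\pi^u)\le\frac12\|\pi^u-\rho\|_1$, both upper bounds follow, with the stated uniformity.

For a fixed prompt, zero error means $\sum_k\pi_kE_k\phi_k=0$, which defines a proper linear subspace of priors. Thus, for almost every prior, no prompt has zero error. In particular, the finitely many prompts shorter than $Q_0$ all fail once $\varepsilon$ is small.

*Case $v=\infty$.* By Lemma 5, all remaining prompts have error greater than $\varepsilon_0$. Hence $\eta(\mathcal C)>0$.

*Case $2\le v\le n$.* Fix $0<a<(v-1)/(n-v+1)$. The bounds of Lemma 6 are summable along $\varepsilon_j=2^{-j}$ and $Q_j=\varepsilon_j^{-a}$. By Borel–Cantelli, almost every prior has $N_{\mathcal C}(\varepsilon_j)>Q_j$ for all large $j$. Monotonicity gives $N_{\mathcal C}(\varepsilon)=\Omega(\varepsilon^{-a})$. Let $a$ increase to $(v-1)/(n-v+1)$ along a sequence.

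*Case $v=1$.* Choose $k_0$ with $\phi_{k_0}\ne0$. A prompt of length at most $Q$ and error at most $\varepsilon$ satisfies
$$\Big\|\sum_k\pi_k\frac{E_k}{E_{k_0}}\phi_k\Big\|_{\mathcal C}\le KRe^{GQ}\varepsilon.$$
With the other coordinates fixed, this confines $\pi_{k_0}$ to an interval of length $O(e^{GQ}\varepsilon)$. Take $Q=\log(1/\varepsilon)/(2G)$. The union over all such prompts has measure $O((Q+1)^n\sqrt\varepsilon)$, which is summable along $\varepsilon=2^{-j}$. Borel–Cantelli and monotonicity give the logarithmic lower bound. ∎

This proof uses no property of $P_w$ except that it is fixed independently of the prior. Theorem 1 therefore holds for any such target distribution.

### 5.4 Minimal Datasets

#### 5.4.1 Text Generation

**Corollary 1.** *In the setting of Theorem 1, suppose the tasks are linearly independent as functions on $\mathcal C\times\mathcal Y$. Then $\eta(\mathcal C)=0$ if and only if the retained set $S$ is tied. If $S$ is tied and $s\ge2$, then*
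$$N_{\mathcal C}(\varepsilon)=\varepsilon^{-\frac{s-1}{n-s+1}+o(1)}.$$
*In that case, as the dataset grows to size $N$ with fixed frequencies $f$, its best sub-multiset has error $N^{-(n-s+1)/(s-1)+o(1)}$. The error of the whole dataset tends to a positive constant.*

*Proof.* By independence, a set is matching exactly when it contains $S$. Thus $v=s$ if $S$ is tied, and $v=\infty$ otherwise.

Every prompt of length at most $N\min_if_i$ is a sub-multiset of the dataset, and every sub-multiset has length at most $N$. Inverting the length bound gives the rate in $N$.

By Assumptions 1 and 2, the numbers $\langle f,L_k\rangle$ are distinct for almost every choice of tasks. The posterior of the full prompt $u=Nf$ therefore converges to a point mass. By independence and $s\ge2$, that point mass has positive error. ∎

So the concatenation prompt of [1] can fail in this model even when a selected subset converges much faster than $N^{-1/2}$. Slower rates also occur: Section 5.5.2 gives open sets of models for every $2\le s\le n$, including models that need length $\varepsilon^{-(n-1)+o(1)}$.

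#### 5.4.2 Linear Classification

Let $p_\theta(y\mid x)=\sigma(y\langle\theta,x\rangle)$, where $x\in\mathbb R^d$, $y\in\{\pm1\}$, and $\sigma$ is the logistic function. Both outcomes of the criterion arise in this family. The second part below is a finite-mixture form of the log-concavity obstruction in [5].

**Proposition 2.**

1. *Suppose the $\theta_k$ are affinely independent, and examples are drawn independently from a positive density on $\mathbb R^d\times\{\pm1\}$. Almost surely, every set of tasks is tied once the sample is large enough.*
2. *If some $\theta_j$ lies in the interior of $\operatorname{conv}\{\theta_k:k\in T\}$, then $T$ is not tied for any dataset with nonzero inputs.*

*Proof.* For the first part, define
$$H(a)=\big(\log\sigma(\langle\theta_k,a\rangle)-\log\sigma(\langle\theta_1,a\rangle)\big)_{k=2}^K.$$
We have $H(0)=0$. The derivative at zero has rows $(\theta_k-\theta_1)/2$ and is surjective. The image of $H$ therefore contains the vertices of a simplex with zero in its interior. Almost surely, the vectors $y_ix_i$ eventually come close enough to preimages of all these vertices that $0\in\operatorname{conv}\{H(y_ix_i)\}$. This says that $[K]$ is tied.

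For the second part, write $\theta_j=\sum_{k\in T}a_k\theta_k$ as a convex combination with all $a_k>0$. For $x\ne0$, the numbers $\langle\theta_k,x\rangle$, $k\in T$, are not all equal. Strict concavity of $\log\sigma$ gives $L_j>\sum_ka_kL_k$ in every coordinate. No weighting of the examples can then make every task in $T$ a maximizer. ∎

### 5.5 Query-Dependent Prompts

Let $\mathcal R\subseteq\Delta_K$ be the union of the faces $\Delta_T$ over all tied sets $T$. For generic tasks, Proposition 1 shows that every point of $\mathcal R$ is a limit of prompted posteriors. The next lemma relates this set to the SFT solution.

**Lemma 7.** *The set $\mathcal R$ is contractible, and $\{k\}$ is tied for every retained task $k$.*

*Proof.* The cells $\{q\in\Delta_n:\langle q,L_k\rangle=\max_j\langle q,L_j\rangle\}$ are convex polytopes covering $\Delta_n$, and $\mathcal R$ realizes their nerve. By the nerve theorem [18], the nerve of a finite family of convex polytopes is homotopy equivalent to their union. Hence $\mathcal R$ is contractible.

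Differentiating the SFT objective toward each vertex of $\Delta_K$ gives
$$\sum_i f_i\frac{p_j(y_i\mid x_i)}{P_w(y_i\mid x_i)}\le1\qquad(j\in[K]).\tag{4}$$
The $w$-average of the left side is one, so equality holds for $j\in S$. For $k\in S$, the numbers $q_i=f_i\,p_k(y_i\mid x_i)/P_w(y_i\mid x_i)$ therefore form a probability vector. By Jensen's inequality and (4),
$$\langle q,L_j-L_k\rangle\le\log\sum_iq_i\frac{p_j(y_i\mid x_i)}{p_k(y_i\mid x_i)}\le0$$
for every $j$. ∎

#### 5.5.1 When Retrieval Succeeds

Predictions on $m$ queries have $t=m(V-1)$ degrees of freedom. By Carathéodory's theorem, it would suffice for every $t+1$ retained tasks to be tied. Contractibility reduces this requirement by one, which settles the binary case.

**Theorem 2.** *Let $|\mathcal C|=m$ and $t=m(V-1)$. If every nonempty set of at most $t$ retained tasks is tied, then $v(\mathcal C)\le t+1$.*

*Proof.* Let $F:\Delta_K\to\mathbb R^t$ be the linear map recording the probabilities of $V-1$ outputs at each query. By Carathéodory's theorem, there is $T\subseteq S$ such that $F$ is injective on $\Delta_T$ and $F(w)$ lies in the relative interior of $F(\Delta_T)$. In particular, $|T|\le t+1$. If $|T|\le t$, this set is tied and matching.

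Otherwise, $F(\Delta_T)$ is a full-dimensional simplex, and the hypothesis gives $\partial\Delta_T\subseteq\mathcal R$. Suppose $F(w)\notin F(\mathcal R)$. Contracting $\partial\Delta_T$ inside $\mathcal R$ and applying $F$ would contract the boundary of this simplex while avoiding its interior point $F(w)$. This is impossible, since that boundary is a deformation retract of $\mathbb R^t\setminus\{F(w)\}$ and is not contractible.

Some tied set is therefore matching. Carathéodory's theorem reduces it to at most $t+1$ elements. ∎

**Corollary 2 (Binary Retrieval).** *Let $V=2$. For generic tasks and every prior, $\eta(\{x\})=0$ for every query, and*
$$\sup_{x\in\mathcal X}N_{\{x\}}(\varepsilon)\le\varepsilon^{-\frac1{n-1}+o(1)}.$$
*At any fixed query where the fine-tuned prediction differs from that of each individual task, this exponent is optimal for almost every prior.*

*Proof.* Here $t=1$, so Lemma 7 supplies the hypothesis of Theorem 2. Thus $v(\{x\})\le2$, and Proposition 1 gives the uniform bound. At a query of the stated kind, no singleton is matching. Hence $v=2$, and Theorem 1 gives the lower bound. ∎

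#### 5.5.2 The Exact Worst-Case Error

**Theorem 3.** *For generic tasks, every prior, and every query $x$,*
$$\eta(\mathcal X)\le1-\frac1n,\qquad\eta(\{x\})\le1-\frac1{\min(n,V-1)}.$$
*For all $n,V\ge2$, both constants are optimal. Each is approached on open sets of base models from the unrestricted family on a finite input set.*

*Proof. Upper bounds.* Some retained task has $w_k\ge1/n$. By Lemma 7 and Proposition 1, prompts can concentrate on that task. This gives the bound $1-1/n$ for every query set.

Now fix $x$. Write $a=P_w(\cdot\mid x)$, and let $y^*$ be its most probable output. Among the retained tasks, one gives $y^*$ probability at least $a(y^*)$ and one gives it probability at most $a(y^*)$. Both are vertices of the connected set $\mathcal R$. Hence some $\rho\in\mathcal R$ has $P_\rho(y^*\mid x)=a(y^*)$.

The two distributions put equal total mass on the other outputs, so $P_\rho(y\mid x)\ge a(y)$ for some $y\ne y^*$. Therefore
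$$1-\operatorname{err}(\rho)=\sum_y\min\{P_\rho(y\mid x),a(y)\}\ge a_{\max}+a_{\min}\ge\frac1{V-1}.$$
The last step uses $1\le(V-1)a_{\max}+a_{\min}$. Proposition 1 completes the upper bound.

*Lower bounds.* Set $h=n$ for a shared prompt and $h=\min(n,V-1)$ for retrieval. There is nothing to prove if $h=1$, so suppose $h\ge2$. Take $n$ examples with distinct inputs, divided into $h$ groups of total frequency $1/h$ each. Fix $0<\gamma<1/(50h^2)$, and use the following tasks:

- Specialist $k\in[h]$ gives likelihood $1/2$ to each example in group $k$ and $\gamma$ to every other example.
- A generalist gives likelihood $1/(4h)$ to every example and has prior weight greater than $1-\gamma$.

The uniform mixture of specialists satisfies (4), with equality for the specialists and strict inequality for the generalist. It is therefore optimal. By strict convexity of $-\log$, all minimizers have the same fitted likelihoods, so all omit the generalist. The specialists' likelihood vectors are independent, so the minimizer is unique. By compactness, after a sufficiently small perturbation of the tasks, every minimizer is within $\gamma$ of this one in $\ell_1$.

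Given any prompt $u$, let $k^*$ be a most frequent group. For every other specialist, at least half of the examples come from outside its group. Even after a small perturbation, its likelihood is at most $(2\gamma)^{|u|/2}$, while the generalist's is at least $(5h)^{-|u|}$. The first quantity is no larger than the second. The specialists other than $k^*$ thus have total posterior weight at most $\gamma$.

It remains to define the tasks on new inputs. For each $k$, we need a query and an output event with probability above $1-\gamma$ under all specialists other than $k$, and below $\gamma$ under specialist $k$ and the generalist. For a shared prompt, use a separate query for each $k$. For retrieval, use one query on which the $h+1\le V$ tasks concentrate on distinct outputs.

The prompted model gives the event for $k^*$ probability at most $2\gamma$. The fine-tuned model gives it probability at least $(1-1/h-\gamma)(1-\gamma)$. Every prompt therefore has error at least $1-1/h-4\gamma$, throughout an open set of models. Let $\gamma\to0$. ∎

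The same construction realizes every exponent in Theorem 1. Take any $2\le h\le n$, delete the generalist, and let $\mathcal C$ be the set of training inputs. All $h$ specialists are retained, and they are linearly independent on $\mathcal C$. The matrix $A_S$ has full row rank and annihilates the positive vector $f$, so a positive kernel vector persists under perturbation. Thus $v=h$ on an open set.

## 6 Discussion

### 6.1 Theoretical Foundations

Equation (4) places the retained tasks on an upper face of the convex hull of the *likelihood* vectors. Long prompts select upper faces of the convex hull of the *log-likelihood* vectors. Lemma 7 shows that individual retained tasks pass from the first hull to the second, while the introductory example shows that pairs need not. Adding a task that SFT ignores can destroy a tie, so a richer base model can make the same fine-tuned model impossible to elicit.

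### 6.2 Practical Implications

Table 1 shows that the value of retrieval depends strongly on the output space. Success on binary classification gives no guarantee for generation.

| Prompt | Outputs | Worst-case irreducible error |
|---|---|---|
| Shared | $V\ge2$ | $1-1/n$ |
| Retrieved | $V=2$ | $0$ |
| Retrieved | $V=3$ | $1/2$ |
| Retrieved | $V\ge n+1$ | $1-1/n$ |

*Table 1: Values from Theorem 3.*

Randomization removes the obstruction if only the distribution averaged over prompts matters. One can draw $k\sim w$ afresh for each response and prompt for task $k$. Lemma 7 and Proposition 1 then give length $O(\log(1/\varepsilon))$. In that procedure, the mixing takes place outside the model.

### 6.3 Prompt Sensitivity

When $v\ge2$, the constructed prompts rely on near-cancellation among large log-likelihood terms. Adding one example shifts the log-odds by an amount that does not shrink with $\varepsilon$. The irregular two-coin prompts observed in [6] belong to the case $K=n=2$ of this approximation problem.

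### 6.4 Limitations

- **Idealized model.** The base model is an exact finite Bayesian mixture, and SFT changes only its weights. Trained transformers can also respond to example order and instructions.
- **Asymptotic accuracy.** Constants depend on the model and dataset. When $n$ is large, the exponent may govern only very small errors.
- **Repeated examples.** Prompts may repeat examples. Corollary 1 covers actual subsets when the dataset contains enough copies.
- **Generic, known parameters.** The theorem does not certify a particular finite-precision model, and the construction uses knowledge of the tasks, prior and target weights.

### 6.5 Future Directions

Natural next steps are bounds that are uniform in $n$ and $K$, efficient construction of near-shortest prompts, and an extension to continuous priors.

## 7 Conclusion

For generic Bayesian mixtures, a prompt can approximate a fine-tuned model exactly when the required predictions come from a mixture of tied tasks. The smallest number of such tasks and the number of distinct examples determine the optimal exponent of the prompt length. Retrieval always meets this condition for binary labels. With three labels, or with one shared prompt, a constant error can remain at every context length.

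## Appendix A Additional Details

### A.1 Unrestricted Tasks and Analytic Networks

Parameterize all positive conditional distributions on a finite input set by their logits. Assumption 1 is immediate. Suppose $\sum_ic_i\log p(y_i\mid x_i)$ is constant over this family. Sending $p(y_i\mid x_i)$ to zero while keeping all other probabilities bounded below forces $c_i=0$. This proves Assumption 2.

An affine relation persists under limits. Both assumptions therefore hold for any network that is analytic on a connected open parameter set and can approximate arbitrary positive output distributions on the inputs of $D$.

### A.2 Logistic Classifiers

Let $\Theta=\mathbb R^d$, and suppose the inputs are nonzero with $x_i\ne\pm x_j$ for $i\ne j$. Choose $\theta_0$ so that the numbers $b_i=y_i\langle\theta_0,x_i\rangle$ have distinct nonzero absolute values. Along $\theta=\tau\theta_0$,
$$\log\sigma(b_i\tau)=\min(b_i,0)\,\tau-\log\big(1+e^{-|b_i|\tau}\big).$$
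If a linear combination with coefficients $c_i$ is constant, then $\sum_ic_i\log(1+e^{-|b_i|\tau})$ is affine in $\tau$. It tends to zero as $\tau\to\infty$, so it vanishes identically. If some $c_i\ne0$, the term with the smallest such $|b_i|$ dominates, a contradiction. Thus Assumption 2 holds for every $d\ge1$.
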